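# THE MASS AT ZERO THAT MAKES NORMAL-THEORY LOWER CONFIDENCE LIMITS VALID FOR NONNEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Overpayments and exposures are nonnegative and usually have a mass point at zero. We determine how large this mass must be for the normal-theory lower confidence limit for the mean to have guaranteed coverage in independent sampling, when nothing else is known about the distribution. For $z>1$, the self-normalized sum exceeds $z$ with probability at most $1-\Phi(z)$, for every sample size and every nonnegative distribution with finite mean and mass at least $\alpha$ at zero, if and only if $\alpha\ge (z^2+2)/(2z^2+1)$. In particular, the unmodified Student lower limit is valid at the 90% level for all $n\ge2$ when the mass is at least 0.8501, and at the 95% level for all $n\ge 8$ when it is at least 0.7340. For every $\alpha\in(0,1)$ and $z>1$ we also find the exact $n^{-1/2}$ term of the worst-case error probability. The proofs build on the theorem of Vlassis and Thomas on Gaffke's statistic.

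*Keywords:* Auditing; Coverage probability; Exposure data; Nonstandard mixture; Self-normalized sum; Student's statistic

## 1. INTRODUCTION

An agency that audits a sample of payments will usually find that most are correct and that the others are too large by widely varying amounts. The sum that it seeks to recover is commonly based on a lower confidence limit for the mean overpayment, computed from normal theory. Similar data appear when one wishes to show that the mean exposure to a toxin exceeds a standard, and many subjects are not exposed. Both populations are nonstandard mixtures, with a mass point at zero and an unknown continuous part. Polansky (2005) estimates the distribution function of such a mixture without a parametric model. We consider inference for its mean in the same spirit.

These populations are far from normal, and a sample may contain only a few nonzero values. Nevertheless, the studies reviewed by Panel on Nonstandard Mixtures of Distributions (1989) indicate that the normal-theory lower limit tends to be conservative for audit populations, while the upper limit is unreliable. Nonnegativity alone cannot explain this. If nearly all the mass is at one positive value and the rest is at zero, the coverage of the lower limit is close to zero. It is therefore natural to ask whether a large enough mass point guarantees the coverage, and how large it must be.

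Inference for a distribution with a mass point at zero goes back to Aitchison (1955). Vännman (1995) studies the distribution of the estimated mean, and Helmers (2000) obtains asymptotic audit limits from expansions and bootstrap calibration. For Student's statistic, the expansion of Hall (1987) and the bound of Bentkus and Götze (1996) involve third moments, and are not uniform over the populations considered here. Finite-sample bounds are available under symmetry (Efron, 1969), but the normal tail must then be multiplied by about 3.18 (Bentkus and Dzindzalieva, 2015). The closest work concerns a different statistic. Gaffke (2005) proposed a test for a nonnegative mean based on Dirichlet weights, Vlassis and Thomas (2026) proved it valid, and Ming et al. (2026) showed that for bounded data its limits agree with the normal-theory limits to first order. Whether the normal-theory limit is itself valid depends on terms of higher order.

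In this paper we find the critical size of the mass point. Its value is suggested by the lattice expansion for Bernoulli data; see Cai (2005) for expansions of this kind. Our main result is that, for the self-normalized sum, no other nonnegative distribution and no finite sample size requires a larger mass. The results are stated in Section 2 and illustrated in Section 3. Section 4 discusses their scope. The proofs are in the Appendix.

## 2. CONFIDENCE LIMITS

For $0<\alpha<1$, let $\mathcal F_\alpha$ be the class of distribution functions $F$ on $[0,\infty)$ with $F(0)\ge\alpha$ and mean $\mu\in(0,\infty)$. Let $X_1,\dots,X_n$ be a random sample from $F$, with mean $\bar X$ and variance $S^2=(n-1)^{-1}\sum(X_i-\bar X)^2$. Student's lower limit at level $1-\gamma$ is $\bar X-t_{n-1,\gamma}S/n^{1/2}$, where $t_{n-1,\gamma}$ is the upper $\gamma$ quantile of the $t$ distribution with $n-1$ degrees of freedom.

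It is convenient to work with the self-normalized sum

$$W_n=\sum_{i=1}^n(X_i-\mu)\Big/\Big\{\sum_{i=1}^n(X_i-\mu)^2\Big\}^{1/2},$$

where $0/0$ is read as $0$ throughout. For $z>0$ and $n>z^2$, the event $W_n>z$ is the same as the event $L_n(z)>\mu$, where

$$L_n(z)=\bar X-c_n(z)S/n^{1/2},\qquad c_n(z)=z\{(n-1)/(n-z^2)\}^{1/2}.\tag{1}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define

$$\alpha_z=\frac{z^2+2}{2z^2+1}.\tag{2}$$

The main result does not require identical distributions.

*Theorem 1.* Let $z>1$, $\mu>0$ and $n\ge1$. If $X_1,\dots,X_n$ are independent and nonnegative, with $E(X_i)\le\mu$ and $P(X_i=0)\ge\alpha_z$ for every $i$, then

$$P(W_n>z)\le1-\Phi(z).\tag{3}$$

Thus, if $F\in\mathcal F_\alpha$ and $\alpha>1/2$, the upper tail of $W_n$ lies below the normal tail at every $z\ge\{(2-\alpha)/(2\alpha-1)\}^{1/2}$. The variance may be infinite. The next result describes the worst case on both sides of the threshold.

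*Theorem 2.* Let $0<\alpha<1$, $z>1$ and $\zeta_n=z+O(n^{-1})$. Then

$$\sup_{F\in\mathcal F_\alpha}P(W_n>\zeta_n)=1-\Phi(z)+\frac{(2z^2+1)(\alpha_z-\alpha)\phi(z)}{3\{n\alpha(1-\alpha)\}^{1/2}}+o(n^{-1/2}).\tag{4}$$

For $0<z\le1$ the right side remains a lower bound. The supremum is unchanged if $F$ is restricted to mixtures that have mass exactly $\alpha$ at zero and a continuous part with a smooth density.

Consequently, for $z>0$, Equation (3) holds for all $n$ and all $F\in\mathcal F_\alpha$ if and only if $\alpha\ge\alpha_z$. When $z\le1$ we have $\alpha_z\ge1$, and no mass point is large enough. The same threshold governs the limit computed from the $t$ table.

*Corollary 1.* Let $0<\alpha<1$, $0<\gamma<1-\Phi(1)$ and $z=\Phi^{-1}(1-\gamma)$.

(a) If $\alpha\ge\alpha_z$, $\gamma\ge0.05$ and $n\ge8$, then Student's lower limit has coverage at least $1-\gamma$ for every $F\in\mathcal F_\alpha$. For $\gamma=0.10$ this holds for all $n\ge2$.

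(b) If $\alpha>\alpha_z$, the same conclusion holds without the restriction $\gamma\ge0.05$ for all $n\ge n_0(\alpha,\gamma)$.

(c) If $\alpha<\alpha_z$, then for every sufficiently large $n$ the coverage is below $1-\gamma$ for some nonstandard mixture in $\mathcal F_\alpha$.

Some restriction on $n$ is needed at the 95% level. For $n=2$, Bernoulli data with success probability 0.266 give an error probability of $0.266^2>0.07$.

In practice the mass at zero is estimated by the proportion $\hat\alpha$ of zeros in the sample. The threshold can also be applied to this estimate.

*Theorem 3.* Let $z>1$, $\mu>0$ and $n>z^2$, and define

$$\tilde L_n(z)=\min\Big\{L_n(z),\ (1-\alpha_z)\sum X_i^2\Big/\sum X_i\Big\}.$$

If $X_1,\dots,X_n$ are independent and nonnegative with $E(X_i)\le\mu$ for every $i$, then $P\{\tilde L_n(z)>\mu\}\le1-\Phi(z)$. Moreover, $\tilde L_n(z)=L_n(z)$ whenever $\hat\alpha\ge\alpha_z$.

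The proofs rest on the following result. For $y\in[0,\infty)^n$, Gaffke's statistic is

$$K(y)=P\Big\{\sum_{i=1}^n(y_i-1)G_i\le G_0\Big\},$$

where $G_0,\dots,G_n$ are independent standard exponential variables. Vlassis and Thomas (2026) proved that if $Y_1,\dots,Y_n$ are independent and nonnegative with $E(Y_i)\le1$ for every $i$, then

$$P\{K(Y)\le\gamma\}\le\gamma,\qquad0\le\gamma\le1.\tag{5}$$

See also Theorem 2.1 of Ming et al. (2026).

Applied directly to $X_i/\mu$, Equation (5) makes no use of the mass point. We apply it instead to a mixture of $X_i/\mu$ and the indicator that $X_i>0$. With the right mixing weight, which is of order $n^{-1}$, every sample with $W_n>z$ has $K(Y)\le1-\Phi(z)$. To show this we first prove that, for two given moments, the relevant tail probability is largest for a beta distribution. We then bound the beta tail by a normal tail, accurately enough to retain the exact threshold.

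## 3. EXAMPLES

### 3.1 Exposure Data

Polansky (2005) analyzes the durations of alcohol and tobacco use in $n=50$ animated films, for which $\hat\alpha=0.50$ and $\hat\alpha=0.44$. Since $\alpha_z>1/2$ for every $z$, mass points of this size are below the threshold at every confidence level.

To see the effect, take $\alpha=0.5$ and suppose that the positive values are nearly equal. With $n=50$, Student's 95% limit exceeds the mean when at least 31 observations are positive, which has probability 0.059. The first two terms of Equation (4) put the worst case at about 0.065. The limit is not valid here, although by Theorem 2 its excess error tends to zero uniformly over $\mathcal F_\alpha$ as $n$ increases.

### 3.2 Overpayments Found in Audits

Audit populations often have much larger mass points. The table gives the threshold, rounded up, and compares the two multipliers when $n=100$.

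| Level | $\alpha_z$ | $c_{100}(z)$ | $t_{99,\gamma}$ |
|---|---|---|---|
| 90% | 0.8501 | 1.286 | 1.290 |
| 95% | 0.7340 | 1.659 | 1.660 |
| 97.5% | 0.6728 | 1.989 | 1.984 |
| 99% | 0.6269 | 2.380 | 2.365 |

Suppose that at least eight payments are sampled with replacement, that all errors are overpayments, and that at most 26.6% of payments are in error. Then Student's 95% lower limit is valid, whatever the sizes of the errors. An auditor who has no bound on the error rate can use $\tilde L_n(z)$. When $n=100$, its 95% version equals the limit in Equation (1) for every sample with at most 26 errors.

## 4. DISCUSSION

We have shown that, for independent nonnegative data, a mass of at least $\alpha_z$ at zero turns the normal approximation to the upper tail of $W_n$ at $z>1$ into an inequality for every sample size. No smaller mass does so. The result also applies to $g(X)$ for any nonnegative $g$ with $g(0)=0$ and $E\{g(X)\}<\infty$. It therefore gives lower limits for the probability of exceeding a safety level and for the expected excess over that level.

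The guarantee is necessarily one-sided. A small mass placed far to the right defeats the upper limit, as in Bahadur and Savage (1956), and unbounded negative errors defeat the lower limit in the same way. We have not treated sampling without replacement, or stratified sampling in which only the average of the means is specified. Both would be useful in auditing.

## APPENDIX

Unless stated otherwise, $z>1$. Write $x_+=\max(x,0)$, $x_-=\max(-x,0)$, and

$$Z=z^2,\qquad A=(Z-1)/3,\qquad B=(2Z+1)/3,\qquad p=A/B=1-\alpha_z.$$

Then $A+B=Z$, $B=1+2A$, $B(1-2p)=1$ and $0<p<1/2$.

For a finitely supported measure $\nu=\sum\nu_l\delta_{x_l}$ with positive weights, put

$$M_1=\sum\nu_lx_l,\qquad M_2=\sum\nu_lx_l^2,\qquad Q(\nu)=P\Big(\sum x_l\Gamma_l\le0\Big),$$

where the $\Gamma_l$ are independent gamma variables with shapes $\nu_l$ and unit scale. Variational arguments for such probabilities are used by Székely and Bakirov (2003) and Hallman (2024). The argument below does not require locating the inflection points of a density.

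*Lemma 1.* Let $a_0<0$. Suppose that $\nu$ is supported in $[a_0,\infty)$, has a negative atom, and satisfies $M_1>M_2^{1/2}$. Then there is a measure $\nu^*=\nu_a\delta_a+\nu_b\delta_b$, with $a_0\le a<0<b$ and with the same total mass, $M_1$ and $M_2$, such that $Q(\nu)\le Q(\nu^*)$.

*Proof.* Consider the measures on $[a_0,\infty)$ that have no more atoms than $\nu$, the same mass and first moment, and second moment at most $M_2$. The last condition gives tightness and uniform integrability of $x$, so this set is weakly compact. The characteristic function $\varphi(t)=\prod(1-itx_l)^{-\nu_l}$ depends continuously on the measure, and belongs to a continuous distribution because $M_1>0$. Hence $Q$ attains a positive maximum. Let $x_1<\dots<x_k$ and $\nu_l>0$ now denote the atoms and weights of a maximizer. Then $x_1<0<x_k$.

By the Cauchy–Schwarz inequality, the nonzero atoms have total weight at least $M_1^2/M_2>1$. Thus $\varphi(t)=O(|t|^{-1-\epsilon})$ for some $\epsilon>0$, uniformly for nearby atoms and weights. Define the continuous function

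$$h(x)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\varphi(t)}{1-itx}\,dt,$$

and let $H(x)=\int_0^xh$. The number $h(x)$ is the density at zero of $\sum x_l\Gamma_l+xG_0$, so it is positive. Differentiating the inversion formula $Q=1/2-\pi^{-1}\int_0^\infty t^{-1}\operatorname{Im}\varphi(t)\,dt$ gives

$$\partial Q/\partial\nu_l=-H(x_l),\qquad\partial Q/\partial x_l=-\nu_lh(x_l).$$

The gradients of the active constraints are linearly independent, since a quadratic with a zero at $x_1$ and a double zero at $x_k$ vanishes identically. The Karush–Kuhn–Tucker conditions therefore supply a quadratic $q(x)=q_0+q_1x-\theta x^2/2$, with $\theta\ge0$, such that $H(x_l)=q(x_l)$ for all $l$. The function $r=h-q'$ vanishes at every atom greater than $a_0$, and $r(a_0)\ge0$ if $x_1=a_0$. If $\theta>0$, the second moment equals $M_2$.

The derivative of $t\varphi(t)/(1-itx)$ with respect to $t$ integrates to zero. When $x$ is not an atom, this identity reads

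$$\{xh(x)\}'+\sum_l\nu_lx_l\frac{h(x)-h(x_l)}{x-x_l}=0.$$

It holds also at $x=0$, if zero is not an atom, with $\{xh(x)\}'=h(0)$. Put $\eta=-\nu_1x_1r(x_1)\ge0$, which is zero unless $x_1=a_0$. Substituting $h=r+q'$ gives

$$\{xr(x)\}'+r(x)\sum_l\frac{\nu_lx_l}{x-x_l}=R(x),\qquad R(x)=\theta(M_1+2x)-q_1-\frac{\eta}{x-a_0}.\tag{6}$$

We claim that $R$ has a zero in every gap $(x_l,x_{l+1})$. Rolle's theorem, applied to $H-q$, gives a point $\xi$ in the gap with $r(\xi)=0$. If $\xi=0$, Equation (6) gives $R(0)=0$. Otherwise let $\Omega(x)=\prod_l|1-x_l/x|^{\nu_l}$. Away from zero and the atoms, Equation (6) becomes $(xr\Omega)'=\Omega R$. The function $xr\Omega$ vanishes at $\xi$ and at every nonzero atom. Rolle's theorem on $[\xi,x_{l+1}]$ if $\xi>0$, or on $[x_l,\xi]$ if $\xi<0$, proves the claim.

If $\theta=0$, then $q_1=h(x_k)>0$ and $R$ is negative, contradicting the claim. Hence $\theta>0$. The second moment is then $M_2$, and $R$ is strictly increasing, so there is only one gap. $\square$

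The next lemma treats two-point measures. The shift by $1/3$ in its proof is that of Peizer and Pratt (1968). The use of the root likelihood ratio to compare tails follows Alfers and Dinges (1984) and Zubkov and Serov (2013).

*Lemma 2.* Let $n>Z$ be an integer, and let $\nu=\nu_a\delta_a+\nu_b\delta_b$ with $a<0<b$, $\nu_a+\nu_b=n+1$, $\nu_a\ge1$ and $M_1>M_2^{1/2}$. Put $s=a+b$, $w=-ab$ and $\lambda=1/\max(8,6\nu_a)$. If

$$\Psi=M_1^2-ZM_2+2AsM_1+A(2+2Z/7)w-\lambda s_-(M_1-s/3)\ge0,\tag{7}$$

then $Q(\nu)\le1-\Phi(z)$.

*Proof.* By scaling, take $a=-u$ and $b=1-u$. Then $Q(\nu)$ is the probability that a beta variable with parameters $(\nu_b,\nu_a)$ is at most $u$. Also $s=1-2u$, $w=u(1-u)$ and

$$M_2=sM_1+(n+1)w.\tag{8}$$

Set $N=n+1/3$, $m=(\nu_b-1/3)/N$, $d=m-u$ and $D=Nd=M_1-s/3$. Equation (8) and $M_1>M_2^{1/2}$ give $M_1>s_+$. Hence $D>0$ and $u<m<1$. For $0<x\le m$ define

$$V(x)=x(1-x),\qquad\rho(x)=\Big\{2N\int_x^m\frac{m-t}{V(t)}\,dt\Big\}^{1/2}.$$

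We use the shifted form of Binet's formula, valid for $x>0$ and $\tau\ge0$:

$$\log\frac{\Gamma(x+\tau)}{(2\pi)^{1/2}x^{x+\tau-1/2}e^{-x}}=\int_0^\infty\Big\{\frac{(t/2)e^{(1/2-\tau)t}}{\sinh(t/2)}-1-(\tfrac12-\tau)t\Big\}\frac{e^{-xt}}{t^2}\,dt.\tag{9}$$

Since $e^{-t^2/24}\le(t/2)/\sinh(t/2)\le1$, the integral is at least $-1/(24x)$, and for $\tau=2/3$ it is at most $1/(72x)$. Apply these bounds to $\Gamma(Nm+1/3)$, $\Gamma\{N(1-m)+1/3\}$ and $\Gamma(N+2/3)$. They show that the beta density at $x\le m$ is at most

$$e^{\delta/2}\phi\{\rho(x)\}N^{1/2}V(m)^{1/6}V(x)^{-2/3},\qquad\delta=\frac1{12NV(m)}+\frac1{36N}.\tag{10}$$

Next,

$$\rho(x)^2\le N(m-x)^2V(m)^{-1/3}V(x)^{-2/3}.$$

Indeed, both sides vanish at $m$, the left side is decreasing, and the ratio of the derivative of the right side to that of the left is

$$\frac{V(x)+(m-x)V'(x)/3}{V(m)^{1/3}V(x)^{2/3}}\ge\frac{\{2V(x)+V(m)\}/3}{V(m)^{1/3}V(x)^{2/3}}\ge1.$$

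As $|\rho'|=N(m-x)/(V\rho)$, the bound in Equation (10) is at most $e^{\delta/2}\phi(\rho)|\rho'|$. Integration gives $Q(\nu)\le e^{\delta/2}[1-\Phi\{\rho(u)\}]$. Because $e^{x^2/2}\{1-\Phi(x)\}$ is decreasing, it suffices to prove $\rho(u)^2\ge Z+\delta$.

The mean of $V$ under the density $2(m-t)/d^2$ on $[u,m]$ is $\bar V=w+sd/3-d^2/6$. Jensen's inequality gives $\rho(u)^2\ge Nd^2/\bar V$. It is therefore enough to show that

$$D^2\ge ZN\bar V+N\delta\bar V.\tag{11}$$

We have $\bar V\le1/4$ and $\bar V-V(m)=-2sd/3+5d^2/6$. If $m\le1/2$, then $\bar V\le V(m)$. If $m>1/2$, then $N(1-m)=\nu_a-1/3\ge2/3$ and $N\ge7/3$, so that $NV(m)\ge\max(10/21,\nu_a/3)$. In either case,

$$N\delta\bar V\le\frac{13}{144}+\frac{\{\bar V-V(m)\}_+}{12V(m)}\le\frac16+\lambda s_-D+\frac{D^2}{6N}.$$

Hence Equation (11) follows from

$$D^2\{1+A/(2N)\}\ge C,\qquad C=Z(Nw+sD/3)+1/6+\lambda s_-D.$$

Since $s_-\le u$ and $d\le1-u$, we have $C\ge2ZNw/3$. Since $3A\le N$, we have $\{1+A/(2N)\}^{-1}\le1-3A/(7N)$. Thus it suffices that $D^2-C+2AZw/7\ge0$. By Equation (8),

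$$D^2-C+2AZw/7=\Psi+(1+Z)s^2/9+2w/3-1/6.$$

This is at least $\Psi$, because $s^2+4w=1$ and $Z>1$. $\square$

To combine the lemmas, associate with a nonzero $y\in[0,\infty)^n$ the numbers

$$u=\sum y_i\Big/\sum y_i^2,\qquad j=u\sum y_i,\qquad v=u/p-1.$$

By the Cauchy–Schwarz inequality, $j$ is at most the number of positive $y_i$. Write $e_x=j-nx$ and $\Sigma_x=j(1-x)^2+(n-j)x^2$. Then $e_u=u\sum(y_i-1)$ and $\Sigma_u=u^2\sum(y_i-1)^2$. For $0\le x\le1$,

$$\Sigma_x=nx(1-x)+(1-2x)e_x=\{j(n-j)+e_x^2\}/n\ge(1-x)e_x.\tag{12}$$

*Lemma 3.* Let $n>Z$ and $T=e_u^2-Z\Sigma_u-2(Bu-A)e_u$. If

$$3e_u>2+2u\qquad\text{and}\qquad T\ge Au^2v_+^2+\frac{(2u-1)_+e_u}{\max\{8,6(n+1-j)\}},\tag{13}$$

then $K(y)\le1-\Phi(z)$.

*Proof.* Since $e_u>0$, we have $u<j/n\le1$. Now $K(y)=Q(\nu)$ for $\nu=\delta_{-u}+\sum\delta_{u(y_i-1)}$. This measure has mass $n+1$, with $M_1=e_u-u>0$ and $M_2=\Sigma_u+u^2$. Further,

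$$Z(M_1^2-M_2)=T+Ae_u(3e_u-2-2u)>0.$$

By Lemma 1, it is enough to consider two-point measures with this mass and these moments, and with $-u\le a<0<b$.

Let $\bar x$ and $\omega^2$ be the mean and variance of $\nu/(n+1)$. Both

$$b=\bar x+\frac{\omega^2}{\bar x-a}\qquad\text{and}\qquad\nu_a=\frac{(n+1)\omega^2}{\omega^2+(\bar x-a)^2}$$

increase with $a$, and so does $s=a+b$. At $a=-u$ we have $b=1-u$ and $\nu_a=n+1-j\ge1$. Equation (8) holds on any scale, and eliminating $w$ with it gives $s$ the coefficient $AM_1\{2-(2+2Z/7)/(n+1)\}>0$ in the first four terms of $\Psi$. The last term of $\Psi$ is nondecreasing in $a$. Thus $\Psi$ is smallest at $a=-u$, where

$$\Psi=T-Au^2+\tfrac27AZu(1-u)-\lambda(2u-1)_+\{e_u-(1+u)/3\}.$$

By Equation (13) and Lemma 2, it remains to verify that

$$v_+^2+\tfrac27Z(1-u)/u\ge1.\tag{14}$$

This is clear for $v\ge1$, and the case $v<0$ follows from the case $v=0$. For $0\le v<1$, use $Z/p=2Z+3+3/(Z-1)$ and $Z+3/(Z-1)>4$ to obtain

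$$\frac{Z(1-u)}u=\frac{Z(1-v)+3+3/(Z-1)}{1+v}\ge\frac{7-4v}{1+v}.$$

Equation (14) then follows from $7(1-v)^2+v(7v^2-1)\ge0$. This is seen by considering $v\le1/2$ and $v>1/2$ separately. $\square$

*Proof of Theorem 1.* Since $W_n\le n^{1/2}$, we may assume that $n>Z$. By scaling, take $\mu=1$. Define

$$Y_i=\frac{(n-Z)X_i+(B/p)I(X_i>0)}{n-A},\tag{15}$$

where $I$ is the indicator function. These variables are independent and nonnegative, and $E(Y_i)\le(n-Z+B)/(n-A)=1$. By Equation (5), it suffices to verify Equation (13) for $y=Y$ whenever $W_n>z$.

Let $k\ge j$ be the number of positive observations. For these observations $X_i=\kappa_1Y_i-\kappa_0$, where $\kappa_1=(n-A)/(n-Z)$ and $\kappa_0=B/\{p(n-Z)\}$. Put $\xi=\kappa_1/u-\kappa_0$. Then

$$\sum X_i=j\xi-\kappa_0(k-j)\le j\xi,\qquad\sum X_i^2=j\xi^2+\kappa_0^2(k-j)\ge j\xi^2.$$

Hence $W_n>z$ implies $j\xi-n>z\{j(\xi-1)^2+n-j\}^{1/2}$. In particular $\xi>1$. With $\ell=1/\xi$, this inequality and Equation (12) give

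$$e_\ell>z\Sigma_\ell^{1/2},\qquad e_\ell>Z(1-\ell).\tag{16}$$

The definition of $\ell$ can be written as $(n-A)/u=(n-Z)/\ell+B/p$. With $\Delta=e_u-e_\ell=n(\ell-u)$, it follows that

$$(n-Z)(\ell-u)=B\ell v,\qquad\Delta=\sigma(\ell-p),\qquad\text{where }\sigma=\frac{nBu}{(n-A)p}.\tag{17}$$

Thus $v$, $\ell-u$ and $\ell-p$ have the same sign. Since $\ell<1$ and $B/p>Z$, we also have $(n-A)/u>n$, so that $\sigma<B/p$. When $u>1/2$,

$$\ell>u,\qquad v\ge2u-1,\qquad B(\ell-p)\ge1/2.\tag{18}$$

Equations (16)–(18) give

$$e_u>Z(1-\ell)+n(\ell-u)=B-Au+Bv(\ell-p)\ge1+(u-1/2)_+,$$

which implies the first condition in Equation (13).

For the second condition, Equations (12), (16) and (17) give

$$e_u^2-Z\Sigma_u>(1-Z/n)(e_u^2-e_\ell^2)=B\ell v(e_u+e_\ell).$$

Since $Bu-A=Bpv$, it follows that

$$T\ge Bv(\ell-p)\chi,\qquad\chi=2e_\ell+\sigma(\ell-2p)=2e_\ell-\sigma(1-\ell)+\sigma/B.\tag{19}$$

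We bound $\chi$ in two ways. First,

$$\chi-\sigma\ell/B=2e_\ell-2p\sigma(1-\ell)\ge0,$$

because $p\sigma<B<Z$. Hence $T\ge v\ell\Delta\ge0$. If $v>0$, then $\Delta\ge B\ell v$ and $\ell\ge u$. In all cases, therefore,

$$T\ge Bu^2v_+^2\ge2Au^2v_+^2.\tag{20}$$

Second, $(B-3/2)/p=B(2B-3)/(B-1)\le2B-1<4Z/3$. Together with $0<\sigma<B/p$ and Equation (16), this gives

$$\chi-\frac{3\ell-1}{2B}\,\sigma=2e_\ell-\Big(1-\frac3{2B}\Big)\sigma(1-\ell)\ge\frac23e_\ell.$$

For $u>1/2$, Equations (18) and (19) now yield

$$T\ge(2u-1)(e_\ell/3+\Delta/4)\ge(2u-1)e_u/4.$$

Thus $T\ge(2u-1)_+e_u/4$ for every $u$. Averaging this bound with Equation (20) gives the second condition in Equation (13). $\square$

*Proof of Theorem 3.* Take $y_i=X_i/\mu$. If $\tilde L_n(z)>\mu$, then $e_u>z\Sigma_u^{1/2}$ and $u<p$. Hence $T>0$, while its required lower bound in Equation (13) is zero. By Equation (12),

$$e_u>Z(1-p)=Z(Z+2)/(2Z+1)>1,$$

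so $3e_u>2+2u$. Lemma 3 and Equation (5) prove the first assertion. The second is clear if every observation is zero. Otherwise it follows from $\sum X_i^2/\sum X_i\ge\bar X/(1-\hat\alpha)$ and $L_n(z)\le\bar X$. $\square$

*Proof of Theorem 2.* Define

$$\beta(u)=\frac{Bu-A}{\{u(1-u)\}^{1/2}}=(B-A)\Big(\frac u{1-u}\Big)^{1/2}-A\Big(\frac{1-u}u\Big)^{1/2}.$$

This function is increasing when $z>1$. The second-order term in Equation (4) is $n^{-1/2}\phi(z)\beta(1-\alpha)$.

For the upper bound, fix $p_1\in(1-\alpha,1)$ and $c>\beta(p_1)$. Put $z_n=z-cn^{-1/2}$, and let $A_n$, $B_n$ and $T_n$ be the quantities of Lemma 3 computed with $z_n$. Consider a sample with $W_n>\zeta_n$ and at most $np_1$ positive values, and take $y_i=X_i/\mu$. Then $u<j/n\le p_1$. Also $e_u>e^*(u)$, where $e^*(u)$ is the positive root of

$$x^2=\zeta_n^2\{nu(1-u)+(1-2u)x\}.\tag{21}$$

Uniformly in $u$, we have $e^*(u)=z\{nu(1-u)\}^{1/2}+O(1)$. By Equation (12), $T_n/e_u$ increases with $e_u$ when $u$ is fixed. Hence

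$$\frac{T_n}{e_u}\ge\Big(1-\frac{z_n^2}{\zeta_n^2}\Big)e^*(u)-2(B_nu-A_n)=2\big[c\{u(1-u)\}^{1/2}-Bu+A\big]+O(n^{-1/2}).$$

The expression in square brackets is continuous and positive on $[0,p_1]$. Therefore $T_n\ge\epsilon e_u$ for some fixed $\epsilon>0$ and all large $n$.

For large $n$ we also have $e_u>\Sigma_u^{1/2}$, which gives $e_u>1-u$ and $e_u>u\{n(1-p_1)\}^{1/2}$. The first of these gives $3e_u>2+2u$ when $u\le1/5$, and the second does so when $u>1/5$. The second also shows, with $n-j\ge n(1-p_1)$, that the lower bound required of $T_n$ in Equation (13) is $O(n^{-1/2})e_u$. Lemma 3 therefore applies to all these samples once $n$ is large. By Equation (5) and Hoeffding's inequality,

$$\sup_{F\in\mathcal F_\alpha}P(W_n>\zeta_n)\le1-\Phi(z-cn^{-1/2})+\exp\{-2n(p_1-1+\alpha)^2\}.$$

Since $c$ can be taken arbitrarily close to $\beta(1-\alpha)$, the upper bound follows.

For the lower bound, let $z>0$ and take Bernoulli data with success probability $q$ near $1-\alpha$. Write $\sigma_n^2=nq(1-q)$. By Equations (12) and (21), $W_n>\zeta_n$ exactly when $\sum X_i$ exceeds

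$$nq+e^*(q)=nq+z\sigma_n+Z(1-2q)/2+O(n^{-1/2}).$$

This threshold is continuous in $q$, and changes by $2+o(1)$ over $[1-\alpha-2/n,1-\alpha]$. Choose $q$ in this interval so that $k=nq+e^*(q)+1/n$ is an integer. The continuity-corrected binomial expansion (Uspensky, 1937, Chapter VII) states that

$$P\Big(\sum X_i\ge k\Big)=1-\Phi(x)+\frac{1-2q}{6\sigma_n}(x^2-1)\phi(x)+O(n^{-1}),\qquad x=\frac{k-1/2-nq}{\sigma_n},$$

uniformly for $q$ in compact subsets of $(0,1)$. Here $x=z+\{Z(1-2q)-1\}/(2\sigma_n)+O(n^{-1})$. The probability is therefore $1-\Phi(z)+\phi(z)(Bq-A)/\sigma_n+O(n^{-1})$, as required.

Finally, any $F\in\mathcal F_\alpha$ is the distribution of a product $JX'$, where $J$ is Bernoulli with mean $1-\alpha$ and $X'\ge0$ is independent of $J$. Replace $X'$ by $X'+\epsilon U$, where $U$ is independent with a smooth density supported in $[1,2]$. This gives a mixture of the stated form. As $\epsilon\to0$, the observations and their population mean converge to the original ones. The event $W_n>\zeta_n$ is open, so Fatou's lemma shows that the restriction does not reduce the supremum. $\square$

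*Proof of Corollary 1.* Student's limit is $L_n(\zeta_n)$ with

$$\zeta_n=t_{n-1,\gamma}\{n/(n-1+t_{n-1,\gamma}^2)\}^{1/2}=z+O(n^{-1}).$$

Parts (b) and (c) follow from Theorem 2. For part (a), it suffices by Theorem 1 to show that $t_{n-1,\gamma}\ge c_n(z)$.

Under normal sampling, $W_n$ has density

$$g_n(x)=\frac{\Gamma(n/2)}{(\pi n)^{1/2}\Gamma\{(n-1)/2\}}(1-x^2/n)^{(n-3)/2},\qquad x^2<n.$$

We must show that $\int_0^zg_n\le\int_0^z\phi$. The logarithmic derivative of $g_n/\phi$ is $x(3-x^2)/(n-x^2)$. For $n\ge8$, the ratio of the two integrals therefore increases on $(0,3^{1/2})$, and we need only treat $\gamma=0.05$, where $z=1.644854$.

Put $\epsilon=1/n$. Equation (9) and Stirling's upper bound give $\Gamma(x+1/2)/\Gamma(x)\ge x^{1/2}e^{-1/(8x)}$. Hence

$$g_n(0)/\phi(0)\le(1-\epsilon)e^{\epsilon/4}\le(1+3\epsilon/4+3\epsilon^2/4)^{-1}.$$

It suffices to prove that $\Lambda(\epsilon)\le0.45(1+3\epsilon/4+3\epsilon^2/4)$, where

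$$\Lambda(\epsilon)=\int_0^z\phi(x)\exp\Big\{\int_0^x\frac{\epsilon t(3-t^2)}{1-\epsilon t^2}\,dt\Big\}dx.$$

This is a power series with nonnegative coefficients, with $\Lambda(0)=0.45$ and $\Lambda'(0)=3\Lambda(0)/4-z(3-z^2)\phi(z)/4$. It follows that $\{\Lambda(\epsilon)-0.45(1+3\epsilon/4+3\epsilon^2/4)\}/\epsilon^2$ is increasing. It is negative at $\epsilon=1/11$, because

$$\Lambda(1/11)=(2\pi)^{-1/2}\int_0^z(1-x^2/11)^4\,dx<0.4834<0.45(1+3/44+3/484).$$

This settles $n\ge11$. For $n=8,9,10$, the quantiles $1.895,\ 1.860,\ 1.833$ exceed the multipliers $1.891,\ 1.854,\ 1.827$. For $\gamma=0.10$ and $n=2,\dots,7$, the quantiles $3.078,\ 1.886,\ 1.638,\ 1.533,\ 1.476,\ 1.440$ exceed the multipliers $2.143,\ 1.555,\ 1.446,\ 1.399,\ 1.373,\ 1.356$. $\square$
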